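\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\pr}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\ex}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\ind}[1]{\mathbb{I}\left[#1\right]}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Bin}{\mathsf{Binomial}}

\title{How Many Examples Must One (1) Training Run Expose?}
\author{Claude}
\date{Autonomous unpublished manuscript}

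\begin{document}
\maketitle

\begin{abstract}
We determine how well the best learner can resist a one-run privacy audit when data is plentiful. Our result covers every class of binary classifiers definable in an o-minimal structure, including linear models, decision trees, and neural networks of fixed size. The answer is an integer $k$: the number of thresholds that the class can set independently. Against every accurate learner there is a distribution on which label queries identify $k$ training examples. Conversely, there is a learner with polynomial sample complexity whose output exposes at most $k$ training examples and is nearly independent of the membership of all the others.
\end{abstract}

\section{Introduction}

A randomized algorithm $M$ is $(\varepsilon,\delta)$-differentially private (DP) \cite{DMNS06} if
\[
\pr{M(x)\in E}\le e^\varepsilon\cdot\pr{M(x')\in E}+\delta
\]
for all events $E$ and all datasets $x,x'$ that differ in the presence of one example. A privacy audit tries to refute such a claim by experiment \cite{JUO20}. Steinke, Nasr, and Jagielski \cite{SNJ23} showed that one execution is enough. Their auditor takes $m$ examples, called canaries, and includes each one according to a fair coin. It then guesses some of the coins from the trained model. Many correct guesses certify that $\varepsilon$ is large.

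The outcome depends on the learner as much as on the auditor. Some classes can be learned with DP, and for them enough data removes the problem. Most geometric classes cannot. Even thresholds on the real line have no accurate learner with meaningful DP parameters, at any sample size \cite{BNSV15,ALMM19}. This impossibility is qualitative. It does not say whether one person or everyone is harmed, or what an audit would report. We therefore ask:
\begin{quote}
\emph{How many training examples can a one-run audit identify, if the learner has as much data as it wants and does its best to hide them?}
\end{quote}

\subsection{Our Contributions}

\textbf{Our characterization (\S\ref{sec:procedure}):}
The \emph{grid dimension} $k$ of a class is the number of thresholds that it can set independently. We show that exactly $k$ examples must be exposed, for every class definable in an o-minimal structure. This includes every fixed architecture built from arithmetic, comparisons, and activations such as ReLU, sigmoid, softmax, and GELU. The number does not grow as the target error goes to zero, and it is the same for realizable and agnostic learning.

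As a consequence, the largest $\varepsilon$ that the test of \cite{SNJ23} reliably certifies against the best learner, at 95\% confidence, is $\log(k/\log 20)+o(1)$ for large $k$.

\textbf{Our analysis (\S\ref{sec:theory}):}
The lower bound is a Ramsey argument and holds for all classes. Most of the work is in the upper bound. A class may have far more than $k$ degrees of freedom, and an empirical risk minimizer can spend them on individual examples. Our learner instead accepts a few extra mistakes whenever this raises the \emph{dimension} of the set of acceptable parameters. We prove that the full-dimensional part of such a set labels $m$ points in only $O(m^k)$ ways. We then show that an output with $O(m^k)$ likely values exposes at most $k$ examples.

\textbf{Our examples (\S\ref{sec:examples}):}
Halfspaces in $\R^d$ must expose exactly $d$ examples, and $s$-sparse halfspaces exactly $s$. For a smooth network with an output bias, $k$ is the rank of the parameter gradients along the decision boundary. In general $k$ can be arbitrarily smaller than the VC dimension, the number of parameters, and the exponent of the growth function.

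\section{Our Auditor and Our Learner}\label{sec:procedure}

Let $\cH$ be a class of functions $\cX\to\{0,1\}$. The canaries are $m$ labeled examples, and the coins $S\in\{-1,+1\}^m$ are uniformly random. Canary $i$ is a \emph{member} if $S_i=+1$. The learner receives the members and outputs a function $h:\cX\to\{0,1\}$, which need not lie in $\cH$. The auditor knows all of the canaries and sees $h$.

\begin{definition}[Grid Dimension]
A \emph{$k$-grid of side $L$} consists of points $x_{i,j}\in\cX$, for $i\in[k]$ and $j\in[L]$, such that for every $a\in\{0,\dots,L\}^k$ some $h\in\cH$ satisfies
\[
h(x_{i,j})=\ind{j\le a_i}\qquad\text{for all } i,j.
\]
The \emph{grid dimension} of $\cH$ is the largest $k\ge0$ such that there are $k$-grids of every side.
\end{definition}

\begin{definition}[Exposure]\label{def:exposure}
Fix the canaries and let $Y$ be the output of the learner. The learner \emph{exposes at most $k$ canaries with error $\eta$} if $(Y,S)$ is within total variation distance $\eta$ of a pair $(Y',S')$ with the following property. There is a random set $K\subseteq[m]$ with $|K|\le k$ such that, conditioned on $(Y',K)$, the vector $S'$ equals $+1$ on $K$ and is uniformly random outside $K$.
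\end{definition}

Up to the error $\eta$, an auditor who faces such a learner can do no better than chance outside $K$, even if it is told $K$.

Our auditor (Algorithm~\ref{alg:auditor}) places canaries along the $k$ rows of a grid. An accurate model must change its predictions somewhere along each row. The rows can be chosen so that these changes happen only at members.

\begin{algorithm}[h]
\caption{Grid Auditor}\label{alg:auditor}
\begin{algorithmic}[1]
\State \textbf{Data:} The $k$ rows of a grid of side $2\ell$. The first half of each row is labeled $1$ and the second half is labeled $0$.
\State Draw $m$ canaries independently from the uniform distribution $P$ on these examples. Run the learner on the members to obtain $h$.
\State Cut each row into segments by deleting its canaries and splitting it at its midpoint.
\State For each segment, use random queries to estimate the fraction of its points that $h$ labels $1$, to within $\frac{1}{16(m+1)}$.
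\State In each row, find the canary whose two adjacent estimates differ the most.
\State \textbf{Return:} The guess that these $k$ canaries are members.
\end{algorithmic}
\end{algorithm}

Our learner (Algorithm~\ref{alg:learner}) works with a parametrization $\cH=\{h_\theta:\theta\in\Theta\}$, where $\Theta\subseteq\R^p$. It trades mistakes against dimension, and then predicts like a generic acceptable parameter.

\begin{algorithm}[h]
\caption{Learner with a Dimension Bonus}\label{alg:learner}
\begin{algorithmic}[1]
\State \textbf{Parameters:} Subsample size $n$, tolerance $\gamma>0$.
\State Draw $z=(z_1,\dots,z_n)$ uniformly with replacement from the training set.
\State For $b\ge0$, let $\Phi_b(z)=\{\theta\in\Theta: h_\theta\text{ makes at most $b$ mistakes on }z\}$.
\State Let $b\in\{0,\dots,n\}$ be the smallest minimizer of $b-3\gamma n\cdot\dim\Phi_b(z)$.
\State Let $t=\dim\Phi_b(z)$, and let $\cU=\cU_t(\Phi_b(z))$ be the ultrafilter of Lemma~\ref{lem:choice}.
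\State \textbf{Return:} The function $h(x)=\ind{\{\theta\in\Theta:h_\theta(x)=1\}\in\cU}$.
\end{algorithmic}
\end{algorithm}

To see what the bonus does, consider a halfspace together with a lookup table of $r$ exceptions. An empirical risk minimizer may fill the table with $r$ training examples. Pinning a table entry to a particular point lowers the dimension. Our learner does this only when it saves about $3\gamma n$ mistakes or more, in which case many people share that point.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
Let $\cH$ be a definable class with grid dimension $k$. Against every sufficiently accurate learner, Algorithm~\ref{alg:auditor} with suitable rows names $k$ members with high probability. Given polynomially many examples, Algorithm~\ref{alg:learner} is accurate and exposes at most $k$ canaries, whatever the canaries are.
\end{theorem}

\section{Related Work}

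We use the auditing game and the test of \cite{SNJ23}. Mahloujifar, Melis, and Chaudhuri \cite{MMC24} extend the test to $f$-DP. Keinan, Shenfeld, and Ligett \cite{KSL25} characterize how well the optimal guesser does against a given algorithm. Modi et al.\ \cite{MBZKT26} propose treating the audited $\varepsilon$ as an objective of algorithm design, and study this empirically. Our question optimizes over both the learner and the auditor.

Private PAC learnability is equivalent to finite Littlestone dimension \cite{ABLMM22}. This in turn is equivalent to the absence of arbitrarily long threshold patterns, that is, to grid dimension zero. For definable classes, our theorem gives a meaning to every other value of the grid dimension. Our lower bound builds on the idea of Alon, Livni, Malliaris, and Moran \cite{ALMM19} of passing to a subdomain on which the learner depends only on the order of its inputs.

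Several works relax DP by giving up on a few examples. For a class of VC dimension $d$ and error $\alpha$, Alon, Bassily, and Moran \cite{ABM19} show that roughly $d/\alpha$ public examples suffice. They also show that $\Omega(1/\alpha)$ are needed if the Littlestone dimension is infinite. Livni, Moran, Nissim, and Pabbaraju \cite{LMNP24} let the learner choose which examples to credit, and show that $O(d\log n)$ out of $n$ suffice. Those results protect the remaining examples in a worst-case sense, which Definition~\ref{def:exposure} does not. They do not determine the number needed for a given class.

Steinke and Zakynthinou \cite{SZ20} bound the mutual information between the coins and the model by $O(d\log m)$; see also the recent work of Hanneke and Wang \cite{HW26}. We borrow from \cite{SZ20} the idea of breaking ties so that the output is determined by its labels on the canaries. Our passage from few outputs to few exposed examples adapts the decomposition of a high-entropy source into fixed and dense coordinates \cite{GLMWZ16,CDGS18}.

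In model theory, grids are the single-formula case of Shelah's ird-patterns. Guingona and Hill \cite{GH15} relate such patterns to o-minimal dimension when arbitrary formulas are allowed. We need grids made from the examples of the given class, and these can have much smaller dimension than the parameter space.

\section{Background}

\subsection{One-Run Audits}

Suppose that the auditor guesses at most $r$ of the coins, and let $W$ be the number of correct guesses. Write $q=e^\varepsilon/(e^\varepsilon+1)$. By \cite[Corollary 5.4]{SNJ23}, an $(\varepsilon,\delta)$-DP learner satisfies
\begin{equation}\label{eq:snj}
\pr{W\ge v}\le\pr{\Bin(r,q)\ge v}+\Delta(v)
\end{equation}
for an explicit $\Delta(v)\in[0,2m\delta]$. The \emph{test at level $\beta$} rejects $(\varepsilon,\delta)$-DP if the right-hand side, evaluated at the observed number of correct guesses, is at most $\beta$.

\subsection{Learning}

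Let $\err_P(h)$ be the probability that $h$ mislabels an example drawn from $P$. We call $P$ \emph{realizable} if $\err_P(h)=0$ for some $h\in\cH$. A learner is \emph{$(\alpha,\eta)$-accurate on $P$} if, when the $m$ canaries are drawn independently from $P$, its output satisfies
\[
\err_P(h)\le\inf_{h'\in\cH}\err_P(h')+\alpha
\]
with probability at least $1-\eta$.

We use uniform convergence \cite{AB99}. For a Borel family of classifiers with VC dimension $d$, a sample of size $O((d+\log(1/\eta))/\gamma^2)$ estimates all of their errors to within $\gamma$, with probability at least $1-\eta$.

\subsection{Definable Sets}

Fix an o-minimal expansion of the real field. This is a collection of \emph{definable} subsets of the spaces $\R^j$ that contains the semialgebraic sets and is closed under first-order constructions. Its only subsets of $\R$ are finite unions of points and intervals. One such structure contains the exponential and the Gaussian error function \cite{Wil96,Spe99}, and hence the activations named above.

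A family $(V_s)_s$ is definable if $\{(s,v):v\in V_s\}$ is definable. The class $\cH$ is \emph{definable} if $\cX$, the nonempty set $\Theta$, and the map $(x,\theta)\mapsto h_\theta(x)$ are definable.

\begin{fact}[\cite{vdD98}]\label{fact:tame}\leavevmode
\begin{enumerate}
\item[(a)] \emph{Cells.} The sets in a definable family can be split, definably in the index, into a bounded number of cells. A coordinate projection maps each cell bijectively onto an open subset of some $\R^t$. The largest $t$ that occurs is the dimension of the set, and $\dim\emptyset=-\infty$.
\item[(b)] \emph{Dimension.} Dimension is definable in families, and the dimension of a finite union is the largest dimension of its parts. If all fibers of a definable surjection $V\to V'$ have dimension $j$, then $\dim V=\dim V'+j$. For a definable subset of $\R^t$, having dimension $t$, having an interior point, and having positive measure are equivalent. Its boundary has dimension less than $t$.
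\item[(c)] \emph{Smoothness.} A definable function on an open set is $C^2$ outside a relatively closed definable null set. A definable set of dimension at most $j$ is a finite union of $C^2$ manifolds of dimension at most $j$. Outside a definable subset of dimension less than $j$, it is locally a $C^2$ manifold of dimension $j$.
\item[(d)] \emph{Choice.} One can definably choose an element from each nonempty set in a definable family, so that the element depends only on the set.
\end{enumerate}
\end{fact}

The \emph{atoms} of a finite list of sets are the nonempty regions of its Venn diagram.

\begin{fact}[\cite{JL10,ADHMS16}]\label{fact:atoms}
Any $Q$ sets from a fixed definable family of subsets of $\R^j$ have $O(Q^j)$ atoms.
\end{fact}

\begin{fact}[Distal cell decomposition \cite{CGS20}]\label{fact:distal}
For every definable family of subsets of $\R^p$, there are a second definable family and a constant $c$ with the following property. Given any $n$ sets from the first family, $\R^p$ is covered by $O(n^c)$ sets from the second, each of which lies inside one atom.
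\end{fact}

By Fact~\ref{fact:atoms}, a definable class labels $Q$ points in $O(Q^p)$ ways, so its VC dimension is finite. A $k$-grid of side $L$ has $kL$ points and $(L+1)^k$ labelings. Hence
\begin{equation}\label{eq:growth}
\text{a class with $O(Q^j)$ labelings of any $Q$ points has grid dimension at most $j$.}
\end{equation}

\section{Theoretical Analysis}\label{sec:theory}

\begin{theorem}[Main Result]\label{thm:main}
Let $\cH$ be a definable class with grid dimension $k$, and let $\alpha,\eta\in(0,1)$.
\begin{enumerate}
\item[(i)] Suppose that $20k\alpha\le1$. Fix any $m$ and any learner that is $(\alpha,\eta)$-accurate on all finitely supported realizable distributions. Then there is a grid for which Algorithm~\ref{alg:auditor} names $k$ distinct members with probability at least $1-2\eta$.
\item[(ii)] Suppose that $m\ge\mathrm{poly}(1/\alpha,1/\eta)$, for a polynomial that depends only on $\cH$. With suitable $n$ and $\gamma$, Algorithm~\ref{alg:learner} is $(\alpha,\eta)$-accurate on every Borel distribution. For every list of $m$ labeled canaries, it exposes at most $k$ of them with error $\eta$.
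\end{enumerate}
\end{theorem}

The two parts match. If a learner exposes at most $k-1$ canaries with error $\eta$, then $k$ guesses are all correct with probability at most $\frac12+\eta$. This contradicts (i) when $\eta<1/6$.

The auditor in (i) uses correctly labeled canaries and $\mathrm{poly}(m,k,\log(1/\eta))$ label queries. In contrast, (ii) allows adversarial canaries with arbitrary labels, and an unbounded auditor who sees the entire function $h$. In terms of $\varepsilon$, the theorem reads as follows.

\begin{corollary}[Value of the Audit]\label{cor:audit}
Let $\varepsilon\ge0$ and $q=e^\varepsilon/(e^\varepsilon+1)$, and consider the test at level $\beta$.
\begin{enumerate}
\item[(i)] In the setting of Theorem~\ref{thm:main}(i), if $q^k+2m\delta\le\beta$, the test rejects $(\varepsilon,\delta)$-DP with probability at least $1-2\eta$.
\item[(ii)] In the setting of Theorem~\ref{thm:main}(ii), for all canaries, all $r$, and all guessing rules, the test rejects with probability at most $\beta/q^k+\eta$.
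\end{enumerate}
\end{corollary}

Thus, for $m\delta\ll\beta$, reliable rejection stops at $q^k=\beta$. For fixed $\beta$ and large $k$, this is $\varepsilon=\log(k/\log(1/\beta))+o(1)$.

\begin{proof}
Part (i) is \eqref{eq:snj} with $r=v=k$. For (ii) we may assume that $q^k>\beta$. If $r<k$, the right-hand side of \eqref{eq:snj} is at least $q^k$ for all $v\le r$, so the test never rejects.

Let $r\ge k$ and put $G(v)=\pr{k+\Bin(r-k,1/2)\ge v}$. Since $q\ge1/2$, we have $\pr{\Bin(r,q)\ge v}\ge q^kG(v)$. So rejection requires $G(W)\le\beta/q^k$. Under the pair $(Y',S')$ of Definition~\ref{def:exposure}, the guesses outside $K$ are correct independently with probability $1/2$. Then $W$ is stochastically dominated by $k+\Bin(r-k,1/2)$, and so $G(W)\le\beta/q^k$ has probability at most $\beta/q^k$. Returning to $(Y,S)$ adds at most $\eta$.
\end{proof}

\subsection{Analysis of the Auditor}

We first prove the lower bound, which does not use definability.

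\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Assume that $k\ge1$ and let $\tau=1/(m+1)$. Choose $\zeta>0$ and an integer $T$ with
\begin{equation}\label{eq:cheb}
(m+k)\cdot\frac{4\zeta+2/T}{(\tau/8)^2}\le\frac\eta3 .
\end{equation}
Choose $\ell\ge2m$ so large that, with probability at least $1-\eta/3$, the canaries are distinct and every segment has at least $T$ points.

\emph{Choosing the rows.} Start with a $k$-grid $(x_{i,j})$ of very large side. A \emph{template} specifies a sequence of at most $m$ distinct positions in $[m+2]$, each with a row number and a label, and two further positions, each with a row number. A template turns indices $j_1<\dots<j_{m+2}$ into a training set and two test points $x,x'$. Run the learner on that training set, and round $\ex{h(x)h(x')}$ down to a multiple of $\zeta$. Color the index tuple by the table of these values over all templates.

The number of colors does not depend on the side of the grid. By Ramsey's theorem, there is a set of $2k\ell+m$ indices whose $(m+2)$-subsets all have the same color. Split its smallest $2k\ell$ elements into $k$ consecutive blocks of size $2\ell$. Row $i$ of our grid consists of the points $x_{i,j}$ with $j$ in block $i$. The distribution $P$ is then realizable.

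\emph{Predictions do not jump at non-members.} Condition on the coins, and on canaries that are distinct and leave segments of size at least $T$. Consider a cut made at a non-member or at a midpoint. Let $F$ and $F'$ be the fractions of ones on the two adjacent segments.

No member's index lies within or between these segments. Hence all pairs of distinct points from their union fit one template with the actual training set, after padding with the $m$ unused indices. So there is a number $c\in[0,1]$ with $|\ex{h(x)h(x')}-c|\le\zeta$ for all such pairs. Write $F-F'=\sum_xw_xh(x)$, where $\sum_xw_x=0$, $\sum_x|w_x|=2$, and $\sum_xw_x^2\le2/T$. Then
\[
\ex{(F-F')^2}=\sum_{x,x'}w_xw_{x'}\big(\ex{h(x)h(x')}-c\big)\le4\zeta+\frac2T .
\]
By Markov's inequality and \eqref{eq:cheb}, with probability at least $1-\eta/3$ all such cuts have $|F-F'|\le\tau/8$.

\emph{Predictions jump somewhere.} With $O(m^2\log((m+k)/\eta))$ queries per segment, all estimates are within $\tau/16$ with probability at least $1-\eta/3$. So, with probability at least $1-2\eta$, all of the above events hold and also $\err_P(h)\le\alpha$.

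In that case $h$ makes at most $2k\ell\alpha\le\ell/10$ mistakes in each row. The segments in each half of a row contain at least $\ell-m\ge\ell/2$ points. Hence some segment in the first half has fraction at least $4/5$, and some segment in the second half has fraction at most $1/5$. At most $m+1$ cuts lie between them, so one cut has a jump of at least $3\tau/5$. That cut must be a member. Its estimated jump is at least $3\tau/5-\tau/8>\tau/4$, while every non-member has estimated jump at most $\tau/4$. So the auditor names a member in every row.
\end{proof}

\subsection{Generic Choice}

The learner must pick a generic element of a parameter set in a consistent way. No single $\theta$ need be generic for all $x\in\cX$ at once, so we pick an ultrafilter. The construction is a dimension-aware version of the usual lexicographic choice of a definable type.

\begin{lemma}\label{lem:choice}
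For each $t\ge0$ and each definable $\Phi\subseteq\R^p$ with $\dim\Phi\ge t$, there is an ultrafilter $\cU_t(\Phi)$ on the definable subsets of $\R^p$ such that the following hold.
\begin{enumerate}
\item[(a)] $\Phi\in\cU_t(\Phi)$, and every set in $\cU_t(\Phi)$ has dimension at least $t$.
\item[(b)] If $D\subseteq\Phi$ and $D\in\cU_t(\Phi)$, then $\cU_t(D)=\cU_t(\Phi)$.
\item[(c)] For definable families $(D_s)$ and $(\Phi_s)$, the condition $D_s\in\cU_t(\Phi_s)$ is definable in $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $p$, the case $p=0$ being trivial. Write $D^c\subseteq\R^{p-1}$ for the slice of $D$ at first coordinate $c$, and let $t'=\max\{t-1,0\}$.

A \emph{position} is a real number $c$, or a symbol $c^+$ with $c\in\R\cup\{-\infty\}$. We order $c^+$ immediately after $c$. The position $c$ is \emph{admissible} for $\Phi$ if $\dim\Phi^c\ge t$. The position $c^+$ is admissible if $\dim\Phi^{u}\ge t'$ for all $u$ in some open interval with left endpoint $c$.

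By Fact~\ref{fact:tame}(b), a definable set has an admissible position if and only if its dimension is at least $t$. The sets $\{c:\dim\Phi^c\ge t\}\subseteq\{c:\dim\Phi^c\ge t'\}$ are finite unions of points and intervals, so $\Phi$ has a least admissible position. We define $\cU_t(\Phi)$ according to its form.
\begin{itemize}
\item If it is $c$, let $D\in\cU_t(\Phi)$ when $D^c\in\cU_t(\Phi^c)$.
\item If it is $c^+$, let $D\in\cU_t(\Phi)$ when $D^u\in\cU_{t'}(\Phi^u)$ for all $u$ in some open interval with left endpoint $c$.
\end{itemize}
In the second case, the set of $u$ that satisfy the condition is definable by induction. It therefore contains or avoids an open interval with left endpoint $c$. So in both cases we obtain an ultrafilter containing $\Phi$. The construction is first-order, which gives (c).

If $D\in\cU_t(\Phi)$, then by induction the chosen position is admissible for $D$. This gives (a). If moreover $D\subseteq\Phi$, then every position admissible for $D$ is admissible for $\Phi$. So the two sets have the same least admissible position, and (b) follows from (b) for the slices.
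\end{proof}

By (c), the output of Algorithm~\ref{alg:learner} is definable jointly in $z$ and $x$. By Fact~\ref{fact:tame}(d), it can be published as a finite real vector that depends only on the function $h$.

\subsection{Counting Full-Dimensional Labelings}\label{sec:geometry}

Call a labeling of finitely many points \emph{full-dimensional in $V\subseteq\Theta$} if the parameters in $V$ that produce it form a set of dimension $\dim V$. The next proposition is where the grid dimension enters the upper bound.

\begin{proposition}\label{prop:count}
Let $\cH$ be definable with grid dimension $k$. There is a constant $c$ such that the following holds for every sample $z$ of size $n$ and every nonempty $V=\Phi_b(z)$. Any $Q$ points have at most $c\,n^c\,Q^k$ labelings that are full-dimensional in $V$.
\end{proposition}

We first treat an open definable set $V\subseteq\R^t$ with $t\ge1$, which definably parametrizes a subclass $(h_\theta)_{\theta\in V}$ of $\cH$. To discard lower-dimensional behavior, define
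\[
g_\theta(x)=\begin{cases}y&\text{if $h_{\theta'}(x)=y$ for almost all $\theta'$ in some neighborhood of $\theta$,}\\ *&\text{if there is no such $y\in\{0,1\}$.}\end{cases}
\]
A unit vector $\nu$ is a \emph{normal at $\theta$}, with witness $x$, if for every $\lambda>0$ and all sufficiently small $v\in\R^t$,
\begin{equation}\label{eq:cone}
\langle\nu,v\rangle>\lambda\|v\|\implies g_{\theta+v}(x)=1,\qquad
\langle\nu,v\rangle<-\lambda\|v\|\implies g_{\theta+v}(x)=0 .
\end{equation}
Let $N(\theta)$ be the span of the normals at $\theta$. Both $g$ and $N$ are definable. The \emph{normal rank} of $V$ is the largest value that $\dim N(\theta)$ takes throughout some nonempty open set.

\begin{lemma}\label{lem:grid}
The normal rank of $V$ is at most the grid dimension of $\cH$.
\end{lemma}

\begin{proof}
Let the normal rank be $\kappa\ge1$, and fix a side $L$. On an open set where $\dim N=\kappa$, definably choose independent normals $\nu_1(\theta),\dots,\nu_\kappa(\theta)$ with witnesses $x_1(\theta),\dots,x_\kappa(\theta)$. Shrink the open set so that the normals are continuous, and let $\nu_i^0$ be their values at one point. Choose $w_1,\dots,w_\kappa$ with $\langle\nu_i^0,w_{i'}\rangle=\ind{i=i'}$, and put
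\[
\lambda=\frac1{8(L+1)\sum_i\|w_i\|}.
\]
Shrink the open set again so that $\|\nu_i(\theta)-\nu_i^0\|\le\lambda$ on it.

The radius within which \eqref{eq:cone} holds for this $\lambda$ and all $i$, capped at $1$, is a positive definable function of $\theta$. It is continuous somewhere. Hence it is bounded below by a positive constant on a ball around some point $\theta^0$. For a small $s>0$, define
\[
\theta_{i,j}=\theta^0+sjw_i,\qquad x_{i,j}=x_i(\theta_{i,j}),\qquad \theta_a=\theta^0+s\sum_i\left(a_i+\tfrac12\right)w_i,
\]
where $j\in[L]$ and $a\in\{0,\dots,L\}^\kappa$.

The vector $v=\theta_a-\theta_{i,j}$ has $\|v\|\le s/(8\lambda)$. Also $\langle\nu_i^0,v\rangle=s(a_i+\frac12-j)$, which has absolute value at least $s/2\ge4\lambda\|v\|$. So $\langle\nu_i(\theta_{i,j}),v\rangle$ has the same sign and absolute value at least $3\lambda\|v\|$. For small enough $s$, \eqref{eq:cone} gives $g_{\theta_a}(x_{i,j})=\ind{j\le a_i}$. Almost every $\theta$ near $\theta_a$ gives these same labels to the finitely many points $x_{i,j}$. Thus they form a $\kappa$-grid of side $L$.
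\end{proof}

\begin{lemma}\label{lem:few}
Suppose that $V$ and its parametrization range over a definable family, and that the normal rank is always at most $\kappa$. Then any $Q$ points have $O(Q^\kappa)$ labelings that are full-dimensional in $V$. The constant depends only on the family.
\end{lemma}

\begin{proof}
Write $\theta\sim\theta'$ if $g_\theta=g_{\theta'}$ as functions on $\cX$. We first show that almost every $\theta$ has an equivalence class of dimension at least $t-\kappa$.

By Fact~\ref{fact:tame}(c), the orthogonal projection onto $N^\perp$ is $C^2$ near almost every $\theta$. Near such a point its rank $j$ is constant, and $j\ge t-\kappa$. So locally there are $j$ independent $C^1$ vector fields with values in $N^\perp$. Let $\xi$ be one of them. We claim that $g_\theta(x)$ is constant along the flow of $\xi$, for every $x$.

Fix $x$ and let $Z=\{\theta\in V:g_\theta(x)=*\}$. This set is relatively closed, and $g_\theta(x)$ is locally constant outside it. It lies in the boundary of $\{\theta:h_\theta(x)=1\}$, so $\dim Z\le t-1$. Outside a definable set $Z'$ of dimension at most $t-2$, it is locally a $C^2$ hypersurface. The two sides of the hypersurface carry different values of $g_\theta(x)$, since otherwise its points would not be in $Z$. Thus, at each point of $Z\setminus Z'$, one of the two unit vectors orthogonal to the hypersurface satisfies \eqref{eq:cone}. Hence $\xi$ is tangent to $Z\setminus Z'$.

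Take local $C^1$ coordinates on a box in which the flow lines of $\xi$ are parallel to the first axis. Almost every flow line misses $Z'$. On such a line, the set of points in $Z$ is closed. It is also open, by tangency and uniqueness for ordinary differential equations. So the line lies in $Z$ or avoids $Z$, and in both cases $g_\theta(x)$ is constant on it.

Since $g_\theta(x)=h_\theta(x)$ for almost every $\theta$, the function $\theta\mapsto h_\theta(x)$ agrees almost everywhere in the box with a function of the last $t-1$ coordinates. By its definition, $g_\theta(x)$ is then constant on \emph{every} flow line in the box. This proves the claim. Composing the $j$ flows gives a $C^1$ manifold of dimension $j$ inside the class of $\theta$. By Fact~\ref{fact:tame}(c), that class has dimension at least $j\ge t-\kappa$.

Let $V'$ be the union of the classes of dimension at least $t-\kappa$, and let $R$ be a definable set of representatives for them. Then $V\setminus V'$ is null, and $\dim R\le\kappa$ by Fact~\ref{fact:tame}(b). A full-dimensional labeling is produced on an open ball, and this ball meets $V'$. So the labeling is a restriction of $g_\theta$ for some $\theta\in R$.

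Finally, split $R$ into a bounded number of cells and project each bijectively into a space of dimension at most $\kappa$. The images of the sets $\{\theta:g_\theta(x)=1\}$ belong to finitely many definable families, which do not depend on $V$. Fact~\ref{fact:atoms} gives the bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
The set $V$ is a union of atoms of $\Theta$ and the $n$ sets $\{\theta:h_\theta(x)=1\}$ with $x$ in $z$. By Facts~\ref{fact:distal} and~\ref{fact:tame}(a), it is a union of polynomially many cells from finitely many fixed definable families.

Let $t=\dim V$. A labeling that is full-dimensional in $V$ is full-dimensional in one of the cells of dimension $t$. If $t=0$, each such cell is a point and gives one labeling. Otherwise, identify each cell with an open subset of $\R^t$ and apply Lemmas~\ref{lem:grid} and~\ref{lem:few}.
\end{proof}

\subsection{From Few Outputs to Few Exposed Examples}

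Naming one element of a small subsample of $[m]$ takes about $\log m$ nats. So an output with about $m^k$ values should name at most $k$ of them.

\begin{lemma}\label{lem:exposure}
Let $f$ be a function on $[m]^n$. Suppose that, for uniform $\sigma\in[m]^n$, the value $f(\sigma)$ lies in a fixed set of size at most $Cm^k$ with probability at least $1-\eta_0$. Consider the algorithm that draws $\sigma_1,\dots,\sigma_n$ uniformly with replacement from the members and outputs $f(\sigma)$. It exposes at most $k$ canaries with error
\[
\eta_0+\frac{C+3n^2}{\sqrt m}+(n+1)^ku+\sqrt{(1+nu)^n-1},\qquad\text{where } u=m^{-1/(4k+4)}.
\]
(If there are no members, the output may be arbitrary.)
\end{lemma}

\begin{proof}
\emph{Reversing the order of sampling.} In the \emph{planted} process, $\sigma$ is uniform on $[m]^n$, and $S$ equals $+1$ on the entries of $\sigma$ and is uniform elsewhere. Let $|S|$ be the number of members. When the entries of $\sigma$ are distinct members, the ratio of the true to the planted probability of $(\sigma,S)$ is $(m/2|S|)^n$.

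In the planted process, the entries are distinct with probability at least $1-n^2/m$. Given this, $2|S|/m-1$ has mean $n/m$ and variance at most $1/m$. Since $1-y^{-n}\le n(y-1)$ for $y\ge1$, the two processes are within total variation distance
\[
\frac{n^2}m+n\left(\frac nm+\frac1{\sqrt m}\right)\le\frac{3n^2}{\sqrt m}.
\]
From now on we work with the planted process.

\emph{Choosing $K$.} For $J\subseteq[n]$, let $\pi_J(\sigma)$ be the probability that a uniform $\sigma'$ has $f(\sigma')=f(\sigma)$ and $\sigma'_J=\sigma_J$. Let $J(\sigma)$ maximize $u^{-2|J|}\pi_J(\sigma)$, with ties broken in a fixed way.

We always have $\pi_J\le m^{-|J|}$. So $|J(\sigma)|\ge k+1$ implies
\[
\pi_\emptyset(\sigma)\le(u^2m)^{-(k+1)}=m^{-k-1/2}.
\]
By the hypothesis on $f$, this has probability at most $\eta_0+C/\sqrt m$.

Partition $[m]^n$ into parts according to the triple $(f(\sigma),J(\sigma),\sigma_{J(\sigma)})$. Both $J$ and $\pi_J$ are constant on each part. Call a part \emph{good} if $|J|\le k$ and the part has probability at least $u\pi_J$. For fixed $J$, the values $\pi_J$ of the different parts sum to at most $1$. So the parts with $|J|\le k$ that are not good have total probability at most $(n+1)^ku$.

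Condition on a good part, and let $K$ be the set of entries of $\sigma_J$. Let $J'\subseteq[n]\setminus J$ be nonempty. Every $\sigma$ in the part has $\pi_{J\cup J'}(\sigma)\le u^{2|J'|}\pi_J$, by maximality. Therefore, for every $v$,
\begin{equation}\label{eq:spread}
\pr{\sigma_{J'}=v\mid\text{part}}\le u^{2|J'|-1}\le u^{|J'|}.
\end{equation}

\emph{The other coins are nearly fair.} Let $\mu$ be the law of a vector that is $+1$ on $K$ and uniform elsewhere. Let $U$ be the set of entries of $\sigma$ outside $K$. Given the part, the density of $S$ with respect to $\mu$ at a point $s$ is $\ex{2^{|U|}\ind{s=+1\text{ on }U}}$.

Let $U'$ be an independent copy of $U$. By \eqref{eq:spread}, the second moment of this density under $\mu$ is
\[
\ex{2^{|U\cap U'|}}\le\sum_{J'\subseteq[n]\setminus J}\pr{\sigma_j\in U'\text{ for all }j\in J'}\le\sum_{J'\subseteq[n]\setminus J}(nu)^{|J'|}\le(1+nu)^n .
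\]
By the Cauchy--Schwarz inequality, the conditional law of $S$ is within total variation distance $\sqrt{(1+nu)^n-1}$ of $\mu$.

To finish, let $Y'=f(\sigma)$. On a good part, draw $S'$ from $\mu$. On any other part, let $K=\emptyset$ and draw $S'$ uniformly. Adding the errors gives the result.
\end{proof}

\subsection{Analysis of the Learner}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $d$ be the VC dimension of $\cH$. Set $\gamma=\alpha/(3p+2)$, and take $n=O((d+\log(2/\eta))/\gamma^2)$ so that uniform convergence to within $\gamma$ fails with probability at most $\eta/2$.

\emph{Accuracy.} For any finite set of points, the parameters that agree with the output $h$ on those points form a set in $\cU$. This set meets $\Phi_b(z)$. So $h$ makes at most $b$ mistakes on $z$, and adding all possible outputs to $\cH$ does not increase its VC dimension.

Let $b_0$ be the least number of mistakes of any $h_\theta$ on $z$. The choice of $b$ gives $b\le b_0+3\gamma np$. Under uniform convergence, the excess error of $h$ is therefore at most $(3p+2)\gamma=\alpha$. If the canaries are drawn from $P$ and the subsample has no repeated index, then $z$ is an independent sample from $P$. A repeated index or an empty training set has probability $O(n^2/m)$, which is at most $\eta/2$ for our $m$.

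\emph{Exposure.} Fix arbitrary canaries. For $\sigma\in[m]^n$, let $z_\sigma$ be the corresponding sample and let $f(\sigma)$ be the output on it. Call $\sigma$ \emph{typical} if every $h_\theta$ has error rates on $z_\sigma$ and on the full list of canaries that differ by at most $\gamma$. A uniform $\sigma$ is typical with probability at least $1-\eta/2$. We count the outputs of the typical $\sigma$ that lead to a given pair $(b,t)$.

Fix one such $\sigma$ and let $V=\Phi_{b+2\gamma n}(z_\sigma)$. Then $\dim V=t$. Otherwise, raising $b$ by at most $2\gamma n$ would earn an additional bonus of at least $3\gamma n$, contrary to the choice of $b$.

Let $\sigma'$ be any typical sequence that leads to $(b,t)$. Typicality of $\sigma$ and $\sigma'$ gives $\Phi_b(z_{\sigma'})\subseteq V$. Let $D$ be the set of parameters that label all $m$ canaries as $f(\sigma')$ does. Then $D\in\cU_t(\Phi_b(z_{\sigma'}))$. Also $D\subseteq\Phi_b(z_{\sigma'})$, because $z_{\sigma'}$ consists of canaries and $f(\sigma')$ makes at most $b$ mistakes on it. Lemma~\ref{lem:choice} now has two consequences.
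\begin{itemize}
\item By part (a), $\dim D\ge t$. So the labeling of the canaries by $f(\sigma')$ is full-dimensional in $V$.
\item By part (b), $\cU_t(\Phi_b(z_{\sigma'}))=\cU_t(D)$. So this labeling, together with $t$, determines $f(\sigma')$ on all of $\cX$.
\end{itemize}
Apply Proposition~\ref{prop:count} and sum over $(b,t)$. The typical sequences produce at most $Cm^k$ outputs, where $C=(n+1)(p+1)c\,n^c$. Now apply Lemma~\ref{lem:exposure} with $\eta_0=\eta/2$. The remaining error terms sum to at most $\eta/2$ once $m$ exceeds a fixed polynomial in $n$ and $1/\eta$.
\end{proof}

\section{Examples}\label{sec:examples}

By Theorem~\ref{thm:main}, the number $k$ in each example is exactly the number of training examples that a sufficiently accurate learner must expose.

\subsection{Standard Models}

\textbf{Halfspaces:} For halfspaces in $\R^d$ we have $k=d$. The points $x_{i,j}=je_i$ and the halfspaces $\sum_ix_i/(a_i+\frac12)\le1$ form a $d$-grid. Conversely, halfspaces label $Q$ points in $O(Q^d)$ ways, so \eqref{eq:growth} applies. The same two arguments give $k=s$ for halfspaces that use at most $s\le d$ coordinates, however large $d$ is.

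\textbf{ReLU networks:} Every definable model with $p$ parameters has $k\le p$. A network with $d\ge2$ inputs and one hidden layer of $w$ ReLU units has $k\ge wd$, and hence $k=\Theta(p)$. To see this, note that it can express any intersection of $w$ halfspaces. Take $w$ distinct halfspaces tangent to a ball. Inside each facet, pick $d$ affinely independent points and a short perpendicular segment through each. Small movements of the facets cut these $wd$ segments at arbitrary, independent heights.

\textbf{Smooth networks:} Here the grid dimension has a differential formula.

\begin{proposition}
Let $h_\theta(x)=\ind{F(x,\theta)>0}$ for $\theta\in\R^p$. Suppose that $F$ is definable and $C^1$ in $\theta$, and that one parameter is an additive output bias. Then $k$ is the largest value of
\[
\dim\operatorname{span}\{\nabla_\theta F(x,\theta):F(x,\theta)=0\}
\]
that is attained throughout some nonempty open set of parameters.
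\end{proposition}

\begin{proof}
The gradients are nonzero because of the bias. So the normals at $\theta$ are exactly the normalized gradients at points $x$ with $F(x,\theta)=0$. The number in the statement is therefore the normal rank $\kappa$ of $\R^p$, and Lemma~\ref{lem:grid} gives $\kappa\le k$.

On a finite set of points, lowering the bias slightly keeps the labels and makes all values of $F$ nonzero. So every labeling produced by the class is full-dimensional. Lemma~\ref{lem:few} and \eqref{eq:growth} give $k\le\kappa$.
\end{proof}

\subsection{Capacity That Need Not Expose Anyone}

\textbf{Lookup tables:} Consider halfspaces in $\R^d$ whose predictions may be overridden at $r$ points. The VC dimension and the growth exponent are at least $r$, but $k=d$. Indeed, suppose that two vectors $a,a'$ of a grid differ by more than $2r$ in some coordinate. Then their underlying halfspaces label the grid differently. Hence $(L/(2r+1))^k=O(L^d)$.

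\textbf{Algebraic constraints:} Consider the sets $\{x\in\R^d:\psi(x)=0\}\cap H$, where $H$ is a halfspace and $\psi$ is a polynomial of degree at most $r$, possibly zero. The VC dimension and the growth exponent are unbounded in $r$, but again $k=d$. Along each row of a grid, the span of the monomial vectors of the first $j$ points grows only a bounded number of times. So each row has a long stretch on which this span is constant. Any $\psi$ that vanishes on the points before the stretch vanishes on the stretch as well. On these stretches the grid is realized by halfspaces alone. Without the halfspace, the same argument gives $k=0$.

\textbf{One parameter:} Let $\theta\in\R$, let each $x$ describe a union of $2^r$ intervals, and let $h_\theta(x)=\ind{\theta\in x}$. Every interval of parameters shatters $r$ examples, with each labeling produced on a subinterval. So the VC dimension and the VC--Littlestone dimension \cite{BHMST23} are at least $r$. Yet $k=1$.

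\section{Discussion}

For definable classes, the impossibility of private learning affects a fixed number of people. The learner can confine the leakage to $k$ training examples, and no amount of data lets it do better on all distributions.

\textbf{Limitations:}
Our lower bound holds for every class, but we have proved the matching upper bound only for definable classes. Our guarantee for the unexposed examples is stated in terms of the auditing game and has an additive error $\eta$. It is not a worst-case DP guarantee. We make no claim about the running time of the learner, and its sample complexity is a polynomial whose degree depends on the class. Finally, the distributions in the lower bound come from Ramsey's theorem and have enormous supports.

\textbf{Which limitations can be removed?}
Some largeness of the domain is necessary. On a fixed finite domain, every class can be learned with DP from enough data \cite{KLNRS11}. Our theorem describes what is possible with guarantees that do not depend on the precision of the inputs. Definability, on the other hand, may be only a feature of our proof. We use it mainly to obtain a bounded notion of dimension for which Proposition~\ref{prop:count} holds.

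\textbf{Open problems:}
\begin{itemize}
\item \textbf{Arbitrary classes:} Does the grid dimension give the unavoidable exposure of every class of finite VC dimension? The equivalence in \cite{ABLMM22} supports this for grid dimension zero. We do not know the answer even for grid dimension one.
\item \textbf{Finite precision:} On a domain of fixed bit length, how does the unavoidable exposure fall to zero as the sample size grows?
\item \textbf{Real-valued predictions:} Is there a scale-sensitive grid dimension that plays the same role for regression?
\end{itemize}

\end{document}
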